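# Normalization Does Not Replace the Scaling Factor τ: Exact Depth Laws for the Original ResNet

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Yu, Yi, Chen and Liu identified $\tau=1/\sqrt L$ as the sharp branch scale for the stability of an $L$-block ResNet without normalization. They also observed that this factor lowers the test error of ResNets with batch normalization (BN). We prove that, in the over-parameterized kernel regime, $1/\sqrt L$ is the sharp scale for *generalization* with BN. We treat the original block, with a ReLU after the addition, and we differentiate through the batch statistics. The number of samples needed to learn a linear function in dimension $p$ is of order $p\,T^\kappa/\log T$, where $T=2+\tau^2L$. The exponent is determined exactly by the arcsine law: $\kappa\approx2.6$ for two-layer branches and $\kappa\approx4.6$ for three-layer branches. The lower bound holds for every normalized target and every learning-rate schedule, and a polynomial penalty remains for all layer-wise learning rates. Pre-activation ResNets have a strictly smaller exponent. Finally, without BN, stable gradient descent needs $e^{\Omega(\tau^2L)}$ steps however the output is rescaled.

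## 1 Introduction

The residual block of He et al. [2], with a scaling factor $\tau$, is
$$h_l=\phi\big(h_{l-1}+\tau\mathcal F_l(h_{l-1})\big),\tag{1}$$
where $\phi$ is the ReLU. Zhang et al. [1] showed that, without normalization, the output stays bounded when $\tau=O(1/\sqrt L)$ and explodes when $\tau$ is polynomially larger.

Their experiments suggest more. On top of BN [4], the factor $1/\sqrt L$ improves test accuracy, and the gain increases with depth. He et al. had already found that their 1202-layer network fits the training set as well as their 110-layer network but tests worse. The size of the output explains neither finding, since one multiplier can correct it. Moreover, BN by itself makes late blocks close to the identity [5]. This raises the question:

*Does a normalized ResNet still need $\tau=O(1/\sqrt L)$ in order to learn, and what does a larger $\tau$ cost?*

We answer this question in the regime of the convergence theorem of [1], where the width is large compared with all other parameters. Our contributions are the following.

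- We determine the forward and backward process of (1) with BN, up to constants uniform in $L$ and $\tau\le1$ (Theorems 1 and 2).
- We prove matching upper and lower bounds on the sample complexity. It is bounded in the depth if and only if $\tau=O(1/\sqrt L)$ (Theorems 3 and 4, Corollary 1).
- We show that the pre-activation block [3] pays a strictly smaller power (Theorem 5). We also show that the unnormalized block with $\tau=1$ trains exponentially more slowly than a network with no skip connections (Theorem 6).

The main obstacle is the outer ReLU. It makes the pre-activations non-Gaussian even at infinite width, so the usual layer-to-layer kernel recursion does not apply. We use the fact that each neuron is a random walk reflected at zero. A skip path transmits a derivative only while the walk stays positive, and the probability of this follows the arcsine law. The kernel therefore obeys renewal equations involving all earlier blocks, which we solve.

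### 1.1 Related works

Signal propagation and kernels of ResNets are studied in [6, 8, 9, 10], for blocks with no activation after the addition. The closest of these is Labatie [8], who found power-law growth of the sensitivity of pre-activation ResNets with BN at initialization. For feedforward networks with BN, Yang et al. [7] obtained the gradient amplification $\pi/(\pi-1)$ per layer, which reappears inside our branches. The principle that a nearly constant kernel slows training, while a nearly diagonal one harms generalization, is developed in [11, 12]. To our knowledge, neither the exponents of (1) nor a sharp sample complexity for a ResNet with BN was known.

We use several existing ideas. The neural tangent kernel is from [13], and its limit for general architectures from [14]. Counting flipped activations follows [15]. The reduction of a high-dimensional kernel to a linear kernel plus a ridge is from [16]; see also [17, 18, 19]. The reflection formula is Lindley's [20], and the converse theorem of [1] uses a one-sided form of it.

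## 2 Preliminaries

There are $n$ training inputs and $n$ test inputs. They form the rows of $X\in\mathbb R^{N\times p}$, where $N=2n$, and $G=XX^\top$. The subscripts tr and te select the two halves. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Euclidean or spectral norm, the Frobenius norm and the trace norm. For $z\in\mathbb R^n$, let $|z|_n=\|z\|/\sqrt n$.

A neuron is the vector $z\in\mathbb R^N$ of its values on all inputs. Let $\bar z$ be its training mean and let $\Pi z=z-\bar z\mathbf 1$. For a fixed $\epsilon_0\in(0,1]$, put
$$\mathrm{BN}(z)=\frac{\Pi z}{\sqrt{\hat v(z)+\epsilon_0}},\qquad \hat v(z)=|(\Pi z)_{\rm tr}|_n^2 .$$
As in [1], BN has no trainable gain or bias. It acts on each row of an $m\times N$ matrix. For $0<\tau\le1$, the network is as follows.

- Input layer: $H_0=\phi(\mathrm{BN}(AX^\top))$, with $A\in\mathbb R^{m\times p}$.
- Residual blocks: $H_l=\phi(H_{l-1}+\tau\mathcal F_l(H_{l-1}))$ for $1\le l\le L$.
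- Branches: $\mathcal F_l$ consists of $r\ge1$ maps $H\mapsto \mathrm{BN}(WH/\sqrt m)$, each with its own $W\in\mathbb R^{m\times m}$, separated by ReLUs.
- Centered output: $f=\beta\,\Pi H_L^\top B/\sqrt m$, with $B\in\mathbb R^m$ and any multiplier $\beta>0$.
- Initialization: all weights are independent $\mathcal N(0,1)$ variables.

The case $r=1$ is the BN block discussed in [1]. The basic and bottleneck blocks of [2] have $r=2$ and $r=3$.

Let $\theta$ collect the weights, and let $\mathcal J(\theta)$ be the Jacobian of $f$ computed by back-propagation. A superscript $(0)$ denotes initialization. The input layer and the blocks have relative learning rates $\eta_0,\dots,\eta_L\ge0$, and the output layer has rate $\eta_{L+1}>0$. These form a diagonal matrix $\boldsymbol\eta$. A *gradient method* is an iteration
$$\theta^{(k+1)}=\theta^{(k)}-\boldsymbol\eta\sum_{j\le k}\sum_{i\le n}a_{kji}\nabla f_i(\theta^{(j)}).$$
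The coefficients may be random and adaptive. We require only that they and the number of steps have bounds independent of $m$. This includes gradient descent with momentum, warm-up and arbitrary schedules.

**Assumption 1.** The inputs are independent and uniform on the unit sphere, and $n/p\to\alpha\in(0,\infty)$. The labels are $y_i=f^*(x_i)$. The target $f^*$ may depend on $p$ and satisfies $\mathbb Ef^*=0$, $\mathbb E(f^*)^2=1$ and $\sup_p\mathbb E(f^*)^4<\infty$.

This assumption is in force except in Theorem 6. An event holds *asymptotically* if its probability satisfies $\lim_{p\to\infty}\liminf_{m\to\infty}\mathbb P=1$, with all other parameters fixed. In the main text, $C$ and the constants in $\asymp$ depend only on $r$. We set
$$T=2+\tau^2L,\qquad \vartheta=\frac{\pi}{\pi-1},\qquad g_1=\vartheta^{r-1},\qquad g_2=(\vartheta/2)^{r-1}.$$

## 3 Forward and Backward Process of ResNet with BN

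### 3.1 Each neuron is a reflected random walk

Given positive numbers $\Delta_0,\Delta_1,\dots$ and independent standard Gaussians $\xi_l$, define
$$Y_{-1}=0,\qquad Y_l=\phi\big(Y_{l-1}+\sqrt{\Delta_l}\,\xi_l\big),\qquad t_l=\sum_{a\le l}\Delta_a,\qquad v_l=\operatorname{Var}Y_l .\tag{2}$$
Let $I_{a,l}$ be the indicator that $Y_a,\dots,Y_l$ are all positive, and let $P_{a,l}=\mathbb EI_{a,l}$. This is the probability that the skip path from block $a$ to block $l$ is open.

For our network the increments are defined recursively. With $\mathsf n(v)=v/(v+\epsilon_0)$, they are
$$\Delta_0=\mathsf n(1),\qquad \Delta_l=\tau^2\nu_{l,r},\qquad \nu_{l,1}=\mathsf n(v_{l-1}),\qquad \nu_{l,j+1}=\mathsf n\big(\nu_{l,j}/(2\vartheta)\big).$$
For $j=1,2$ and $0\le b\le l$, define the *responses*
$$R^{(j)}_{b,l}=P_{b,l}^{\,j}+g_j\sum_{a=b+1}^{l}\frac{\Delta_a}{v_{a-1}}P_{a,l}^{\,j}\,R^{(j)}_{b,a-1}.\tag{3}$$
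We will see that $R^{(1)}$ propagates the squared size of a perturbation, while $R^{(2)}$ propagates the covariance between different inputs.

### 3.2 The responses are powers of the depth

Let $F(x)=\frac2\pi\arcsin\sqrt x$ and $J_j(s)=\int_0^1x^{s-1}F(x)^j\,dx$. On $(-j/2,\infty)$, the function $J_j$ decreases from $\infty$ to $0$. Define $\gamma$, $\sigma$ and $\kappa$ by
$$g_1J_1(\gamma)=1-\frac2\pi=g_2J_2(\sigma),\qquad \kappa=\gamma-\sigma.\tag{4}$$
Direct integration gives
$$J_1(s)=\frac1s\Big(1-\frac{\Gamma(s+1/2)}{\sqrt\pi\,\Gamma(s+1)}\Big),\qquad J_2(\tfrac12)=2-\frac{16}{\pi^2},\qquad J_2(1)=\frac12-\frac2{\pi^2}.\tag{5}$$
Thus $J_1(3/2)>1-2/\pi>J_2(1)$, so $\gamma>3/2$ and $\sigma<1$. The approximate values below are not used in the proofs.

| $r$ | $\gamma$ | $\sigma$ | $\kappa$ | $\kappa$ for pre-activation |
|---|---|---|---|---|
| 1 | 1.62 | 0.58 | 1.0 | 0.7 |
| 2 | 2.72 | 0.09 | 2.6 | 1.6 |
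| 3 | 4.37 | −0.24 | 4.6 | 2.8 |

**Theorem 1.** For all $0<\tau\le1$ and $0\le b\le l$,
$$v_l\asymp t_l\asymp1+\tau^2l,\qquad R^{(1)}_{b,l}\asymp(t_l/t_b)^\gamma,\qquad R^{(2)}_{b,l}\asymp(t_l/t_b)^\sigma .$$

*Proof outline.* Comparison with Brownian motion shows that $v_l$ is close to $(1-2/\pi)t_l$ and that $P_{a,l}$ is close to $F(t_a/t_l)$. Substituting a power of $t_l$ into (3) then gives (4). Appendix B corrects this power to a subsolution and a supersolution.

### 3.3 Depth acts as a ridge penalty

Put $c_l=\Delta_0R^{(2)}_{0,l}$ and $\rho_0=e_0=r_0=1$. For $b\ge1$, put $\rho_b=g_2c_{b-1}/v_{b-1}$, $e_b=\sum_{j=0}^{r-1}\vartheta^j$ and $r_b=r$. Define
$$u=\eta_{L+1}v_L+\sum_{b=0}^L\eta_be_b\Delta_bR^{(1)}_{b,L},\qquad w=\eta_{L+1}c_L+\sum_{b=0}^L\eta_br_b\Delta_b\rho_bR^{(2)}_{b,L},\qquad \lambda=\frac uw-1.\tag{6}$$

**Theorem 2.** Let $K_m=\mathcal J\boldsymbol\eta\mathcal J^\top$ at initialization. Then $\lambda>0$, and for every $\varepsilon>0$, asymptotically
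$$\|K_m-\beta^2w\,(G+\lambda I)\|_*\le\varepsilon n .\tag{7}$$
If all rates $\eta_b$ are equal, then
$$1+\lambda\asymp T^\kappa/\log T.\tag{8}$$
For arbitrary rates, $T^{1-\sigma}/C\le1+\lambda\le CT^\kappa$.

*Proof.* Appendix D proves (7) and $\lambda>0$. By Theorem 1, $\rho_b\asymp t_b^{\sigma-1}$, and therefore
$$u\asymp \eta_{L+1}t_L+t_L^\gamma\sum_b\eta_b\Delta_bt_b^{-\gamma},\qquad w\asymp t_L^\sigma\Big(\eta_{L+1}+\sum_b\eta_b\Delta_b/t_b\Big).$$
Since $\sum_b\Delta_bt_b^{-\gamma}\asymp1$ and $\sum_b\Delta_b/t_b\asymp\log T$, we obtain (8). For arbitrary rates, compare the sums term by term. The ratio for block $b$ is $t_L^{1-\sigma}(t_L/t_b)^{\gamma-1}$, and the ratio for the output layer is $t_L^{1-\sigma}$. ∎

Taking traces in (7) also gives the backward process. The mean squared gradient of the output with respect to block $b\ge1$ is of order $\beta^2\tau^2(t_L/t_b)^\gamma$.

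## 4 Generalization of Over-parameterized ResNet with BN

Let $\omega=\beta\sqrt{v_L}$, which is the limiting root mean square of the initial output. Any $\omega>0$ can be obtained by choosing $\beta$.

### 4.1 Gradient descent performs ridge regression

**Theorem 3.** Let $\varepsilon>0$, and let $\mu$ be sufficiently large, independently of $p$ and $m$. Run $\lceil\mu n^2\rceil$ steps of gradient descent on $\frac12\|f_{\rm tr}-y_{\rm tr}\|^2$ with step $n^{-2}\boldsymbol\eta$. Asymptotically, $|f_{\rm tr}-y_{\rm tr}|_n\le\varepsilon$ and
$$\Big|f_{\rm te}-f^{(0)}_{\rm te}-X_{\rm te}\big(X_{\rm tr}^\top X_{\rm tr}+\lambda I\big)^{-1}X_{\rm tr}^\top\big(y_{\rm tr}-f^{(0)}_{\rm tr}\big)\Big|_n\le\varepsilon .$$

The proof is in Appendix E. The training set is fitted at every depth, and the penalty $\lambda$ appears only on new inputs.

### 4.2 A converse result for all gradient methods

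**Theorem 4.** Let $\varepsilon>0$ and $\delta=2(1+\sqrt\alpha)^2/\lambda$. For every gradient method, the following holds asymptotically. If the final output satisfies $|f_{\rm tr}-y_{\rm tr}|_n\le|f^{(0)}_{\rm tr}-y_{\rm tr}|_n$, then
$$|f_{\rm te}-y_{\rm te}|_n\ge(1-\delta)\sqrt{1+\omega^2}-\varepsilon,\qquad \min_{s\in\mathbb R}|sf_{\rm te}-y_{\rm te}|_n^2\ge1-\delta^2(1+\omega^{-2})-\varepsilon .$$

The proof is in Appendix E. The zero predictor has error 1, so for small $\delta$ the network does essentially no better than predicting zero. The first bound is uniform in $\omega$. The second shows that, at fixed $\omega$, rescaling does not help, because the learned signal is small compared with the random initial function.

**Corollary 1.** Take $\omega=1/30$. There is an absolute constant $C$ such that the following hold asymptotically.

1. If $\alpha\ge C(1+\lambda)$, gradient descent attains test error at most $1/5$ on any linear target.
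2. If $1+\alpha\le\lambda/C$, then for any target, any gradient method that does not increase the training error has test error at least $0.99$, even after rescaling.

Hence, with equal rates, the sample complexity of linear targets is of order $p\,T^\kappa/\log T$. With any rates, the required ratio $n/p$ stays bounded as $L\to\infty$ **if and only if** $\tau=O(1/\sqrt L)$.

*Proof.* Part 2 follows from Theorem 4. For part 1, write $y=Xx^*$ with $\|x^*\|^2=p$, and assume $\alpha\ge9$. By Lemma 1, the matrix in Theorem 3 has norm at most $2+o(1)$. Applied to $y_{\rm tr}$, it returns
$$y_{\rm te}-\lambda X_{\rm te}(X_{\rm tr}^\top X_{\rm tr}+\lambda I)^{-1}x^*.$$
Up to $o(1)$, the second term has $|\cdot|_n$-norm at most $\lambda(1+\alpha^{-1/2})/(\sqrt\alpha-1)^2\le3\lambda/\alpha$. The test error is thus at most $3\omega+3\lambda/\alpha+\varepsilon+o(1)$. The last two assertions follow from Theorem 2. ∎

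## 5 Comparison with Other Architectures

### 5.1 Pre-activation lowers the exponent

In the pre-activation network [3], $H_0=AX^\top$ and $H_l=H_{l-1}+\tau\mathcal F_l(H_{l-1})$. The branch consists of $r$ maps $H\mapsto W\phi(\mathrm{BN}(H))/\sqrt m$, and the output layer reads $\phi(\mathrm{BN}(H_L))$. Each block has the same numbers of weight matrices, ReLUs and BN layers as before.

**Theorem 5.** Theorems 2–4 and Corollary 1 hold for this network, with $w,\lambda,\omega$ as in Appendix F and with exponents $\gamma_{\rm pre}=\vartheta^r$ and $\sigma_{\rm pre}=(\vartheta/2)^r$. For every $r$, we have $\gamma>\gamma_{\rm pre}$ and $\sigma<\sigma_{\rm pre}$.

### 5.2 Without BN, a large τ costs exponential time

Remove BN and the centering, take $r=1$, and set all rates to 1. This is the block analyzed in [1]. By homogeneity, any fixed positive rescaling of the block outputs can be absorbed into $\beta$.

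**Theorem 6.** Fix any $n$ unit training inputs, any labels, $\beta>0$ and $0<\tau\le1$. As $m\to\infty$, the kernel converges in probability to a matrix $K$ with
$$|K_{ij}/K_{11}-1|\le Ce^{-\tau^2L/C}\quad\text{for all }i,j,$$
where $C$ is absolute. After $k$ steps of gradient descent with step sizes at most $2/\|K\|$,
$$\|\Pi(f^{(k)}-f^{(0)})\|\le 4Ck\,e^{-\tau^2L/C}\,\|f^{(0)}-y\|+o_{\mathbb P}(1).$$

The proof is in Appendix G. For exponentially many steps, training can essentially only add a constant to the output. In contrast, on distinct inputs the normalized kernel of a feedforward ReLU network tends to $\frac14\mathbf 1\mathbf 1^\top+\frac34I$ as the depth grows [10], so its condition number stays bounded.

## 6 Conclusion

The scale $\tau=1/\sqrt L$ governs learning as well as stability. Above it, the original block pays polynomially in samples with BN and exponentially in time without BN.

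These results concern fully connected networks in the kernel regime, with full-batch statistics. They agree qualitatively with the experiments in [1, 2, 3], but we do not claim that the exponents describe convolutional networks that learn features. Whether feature learning reduces the penalty remains open.

## A Useful Lemmas

**Lemma 1.** With probability tending to one, $\max_{i\ne j}|G_{ij}|\le p^{-1/4}$, and all singular values of $X_{\rm tr}$ and $X_{\rm te}$ lie in $[\sqrt\alpha-1-o(1),\sqrt\alpha+1+o(1)]$.

This follows by normalizing the rows of a Gaussian matrix, using [21, Corollary 5.35] and concentration of norms and inner products. Whenever $p\to\infty$ below, we condition on data with these properties. In particular, $\|G\|=O(1)$.

**Lemma 2.**

(a) For positive semidefinite matrices, $\|M^{1/2}-M'^{1/2}\|_F^2\le\|M-M'\|_*$.

(b) For symmetric matrices, $\|\psi(M)-\psi(M')\|_F\le\operatorname{Lip}(\psi)\|M-M'\|_F$.

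Part (a) is the Powers–Størmer inequality [22]. Part (b) follows by writing the left side squared as $\sum_{i,j}(\psi(\lambda_i)-\psi(\lambda_j'))^2\langle e_i,e_j'\rangle^2$ in the two eigenbases.

**Lemma 3.** If a matrix $M$ is a function of $G$ and $\|M\|_F^2=o(n)$, then $\|My\|^2=o_{\mathbb P}(n)$.

*Proof.* Let $\pi_k$ be the squared norm of the degree-$k$ spherical harmonic component of $f^*$. Let $d_k$ be the dimension of that harmonic space, and let $Q_k$ be the Gegenbauer polynomial with $Q_k(1)=1$. A common rotation of the inputs preserves both their law and $G$. Averaging over rotations gives $\mathbb E[y_iy_j\mid G]=\sum_{k\ge1}\pi_kQ_k(G_{ij})$. Hence
$$\mathbb E[yy^\top\mid G]=\pi_1G+(1-\pi_1)I+E,$$
where $E$ has zero diagonal and $\mathbb EE_{ij}^2=\sum_{k\ge2}\pi_k^2/d_k\le2/p^2$. So this conditional matrix has norm $O_{\mathbb P}(1)$. Apply Markov's inequality conditionally on $G$. ∎

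For the walk (2), put $S_{-1}=0$ and $S_l=\sum_{a\le l}\sqrt{\Delta_a}\xi_a$. Induction gives
$$Y_l=S_l-\min_{-1\le j\le l}S_j,\qquad I_{a,l}=\mathbf 1\{D_{a,l}>0\},\qquad D_{a,l}:=\min_{a\le j\le l}S_j-\min_{-1\le j<a}S_j .$$
Since $\partial Y_l/\partial\xi_a=\sqrt{\Delta_a}I_{a,l}$ almost everywhere, Gaussian integration by parts gives
$$\mathbb E[\xi_aY_l]=\sqrt{\Delta_a}\,P_{a,l}.\tag{9}$$

**Lemma 4.** Write $t=t_l$. For any positive increments, $t/2\le\mathbb EY_l^2\le t$ and $P_{a,l}\ge\frac12F(t_a/t)$. If $t\ge1/2$ and $\Delta_0,\dots,\Delta_l\le1$, then, with $\mathcal E(t)=\sqrt{\log(2+t)/t}$ and any $x>0$,
$$\Big|\frac{v_l}t-\Big(1-\frac2\pi\Big)\Big|+|P_{a,l}-F(t_a/t)|\le C\mathcal E(t),\qquad \mathbb P\big(|D_{a,l}|\le x\sqrt t\big)\le C(x+\mathcal E(t)).$$

*Proof.* Realize $S_j=\mathcal W(t_j)$ for a Brownian motion $\mathcal W$. Put
$$Y^*=\mathcal W(t)-\min_{[0,t]}\mathcal W,\qquad D^*=\min_{[t_a,t]}\mathcal W-\min_{[0,t_a]}\mathcal W .$$
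By the reflection principle, $Y^*$ has the law of $\sqrt t|\xi|$, and $D^*$ has the law of $\sqrt{t_a}|\xi|-\sqrt{t-t_a}|\xi'|$, for independent standard Gaussians $\xi,\xi'$. Thus $\operatorname{Var}Y^*=(1-2/\pi)t$ and $\mathbb P(D^*>0)=F(t_a/t)$. The density of $D^*$ is at most $2/\sqrt t$.

The moment bounds follow from $\phi(S_l)\le Y_l\le Y^*$. The event that $\mathcal W>0$ on $[t_a,t]$ has probability $\frac12F(t_a/t)$ and implies $I_{a,l}=1$.

Let $\Omega$ be the largest oscillation of $\mathcal W$ on a subinterval of $[0,t]$ of length at most 1. A union bound gives $\mathbb P(\Omega>x)\le C(1+t)e^{-x^2/16}$. Hence $\mathbb E\Omega^2\le C\log(2+t)$, and $\Omega\le C\sqrt{\log(2+t)}$ except with probability $C/(2+t)$. The remaining claims follow from $|Y_l-Y^*|\le\Omega$ and $|D_{a,l}-D^*|\le2\Omega$. ∎

## B Proof of Theorem 1

**The variance.** All increments are at most 1, and $t_0\ge1/2$. So Lemma 4 applies, and $t_a\le3t_{a-1}$ for $a\ge1$. The lemma gives $v_l\asymp t_l$ for large $t_l$. For bounded $t_l$, use (9):
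$$t_l\ge v_l\ge\Delta_0P_{0,l}^2\ge\tfrac18F(t_0/t_l)^2.$$
It follows that $\nu_{l,r}\asymp1$ and $t_l\asymp1+\tau^2l$.

**The action on powers.** Fix $j$ and $b$. Let $s_*$ be the corresponding root in (4), and put $\chi=g_j/(1-2/\pi)$ and $x_l=t_l/t_b$. Write (3) as $R=P^j_{b,\cdot}+\mathcal KR$. The operator $\mathcal K$ has nonnegative coefficients and uses only earlier indices. Choose $0<\delta\le1/8$ with $s_*+j/2\ge6\delta$, and let $s\in\{s_*,s_*-\delta\}$.

Put $t=t_l$. For $a>b$ and $z\in[t_{a-1},t_a]$, Lemma 4 and the $\frac12$-Hölder continuity of $F$ give
$$\frac{t_{a-1}^s}{v_{a-1}}=\frac{z^{s-1}}{1-2/\pi}\big(1+O(z^{-2\delta})\big),\qquad P_{a,l}=F(z/t)+O(\mathcal E(t)).$$
Since $F(z/t)\asymp\sqrt{z/t}$, the relative error in the second formula is $O(t^\delta z^{-1/2})$. The relative error in $P_{a,l}^j$ is therefore $O(z^{-2\delta}(t/z)^{2\delta})$. Substituting $z=tq$, we obtain
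$$(\mathcal Kx^s)_l=\chi x_l^s\int_{1/x_l}^1q^{s-1}F(q)^j\big(1+O(t^{-2\delta}q^{-4\delta})\big)\,dq=x_l^s\big(\chi J_j(s)+O(x_l^{-2\delta})\big).$$
The last step uses $s+j/2\ge5\delta$ and $t\ge x_l/2$.

**Comparison.** Let $z_l^\pm=x_l^{s_*}\pm\frac12x_l^{s_*-\delta}$. Both are of order $x_l^{s_*}$. With $d=\chi J_j(s_*-\delta)-1>0$,
$$(\mathcal Kz^\pm)_l-z_l^\pm=\pm\tfrac d2x_l^{s_*-\delta}+O(x_l^{s_*-2\delta}).$$
Also, $P_{b,l}^j\le Cx_l^{-j/2+2\delta}\le Cx_l^{s_*-2\delta}$. So there is $M=M(r)$ such that, whenever $x_l>M$,
$$(\mathcal Kz^+)_l\ge z_l^+,\qquad P_{b,l}^j+(\mathcal Kz^-)_l\le z_l^- .$$

When $x_l\le M$, Lemma 4 gives $R_{b,l}\ge P_{b,l}^j\ge1/C$. In the same range, the discrete Gronwall inequality gives $R_{b,l}\le\prod_{b<a\le l}(1+C\Delta_a/t_{a-1})\le C'$. Hence $z^+/C_1\le R\le C_1z^-$ there, for some $C_1\ge1$. Induction on $l$ extends both inequalities to all $l$. ∎

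## C The Infinite-Width Limit

In this appendix the data are fixed and distinct, with $n\ge2$. Constants may depend on everything except $m$.

We define a *limit neuron* by running the network on a single pair $(h,\dot h)\in\mathbb R^N\times\mathbb R^N$. Through BN, ReLU and addition, $\dot h$ follows the chain rule. A weight layer with rate $\eta$ is replaced by fresh independent vectors
$$z\sim\mathcal N(0,\mathbb Ehh^\top),\qquad \dot z\sim\mathcal N(0,\ \eta\,\mathbb Ehh^\top+\mathbb E\dot h\dot h^\top).\tag{10}$$
At the input layer, the covariances are $G$ and $\eta_0G$. Let $\Sigma$ and $K$ be the covariances of $\beta\Pi z$ and $\beta\Pi\dot z$ at the output layer. They are functions of $G$, and $K\succeq\eta_{L+1}\Sigma$.

**Lemma 5.** As $m\to\infty$:

(a) $f^{(0)}$ converges in law to $\mathcal N(0,\Sigma)$, and $K_m\to K$ in probability.

(b) For every $R$, $\sup_{\|\theta-\theta^{(0)}\|\le R}\|\mathcal J(\theta)-\mathcal J(\theta^{(0)})\|\to0$ in probability.

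*Proof.* **Pre-activations are rarely small.** First, $\operatorname{Var}(\Pi z)_i>0$ for every $i$ at every weight layer of the limit neuron. At the input, this holds because the mean training input has norm below 1.

Every ReLU output has the form $h=\phi(h^-+\tau'\mathrm{BN}(z))$. Here $\tau'\in\{1,\tau\}$, and $h^-$ is zero or the preceding block output, independent of $z$. Inductively, $\mathbb P(h_i=0)\ge\frac12\mathbb P(h_i^-=0)>0$. Also $\bar h>0$ almost surely: this is clear if $h^-=0$, and otherwise $\bar h\ge\bar h^->0$. Thus $\mathbb E(\Pi h)_i^2>0$, which continues the induction.

Next, for centered Gaussian $z$ with covariance near its limiting value, and $0<x<1$,
$$\sup_a\mathbb P(|\mathrm{BN}(z)_i-a|\le x)\le Cx^{1/3}.\tag{11}$$
To see this, write $z=\varrho z'$, where $\varrho\sim\chi_N$ is independent of $z'$, a linear image of a uniform unit vector. The derivative of $\mathrm{BN}(\varrho z')_i$ in $\varrho$ is $\epsilon_0(\Pi z')_i(\varrho^2\hat v(z')+\epsilon_0)^{-3/2}$. Except with probability $Cx^{1/3}$, we have $|(\Pi z')_i|\ge x^{1/3}$ and $\varrho\le x^{-1/9}$. In that range the derivative has constant sign and size at least $x^{2/3}/C$. Since $\varrho$ has bounded density, (11) follows.

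**Part (a).** Differentiate the network in an independent direction $\dot\theta\sim\mathcal N(0,\boldsymbol\eta)$. A weight layer produces $WH/\sqrt m$ and $(\dot WH+W\dot H)/\sqrt m$. Given the earlier layers, the rows of this pair are independent centered Gaussians. Their covariance $\mathsf S_m$ has blocks
$$H^\top H/m,\qquad H^\top\dot H/m,\qquad(\eta H^\top H+\dot H^\top\dot H)/m.$$

Represent row $k$ as $\mathsf S_m^{1/2}\mathsf g_k$, with fresh standard Gaussians $\mathsf g_k$. Row $k$ of any state is then a function of the earlier covariances and of its own Gaussians. It grows polynomially in the Gaussians, locally uniformly in the covariances. By (11), it is almost surely continuous in the covariances at their limiting values.

For each product of two coordinates, apply the law of large numbers to its supremum and infimum over a small neighborhood of those values. This proves inductively that each $\mathsf S_m$ converges in probability. The limiting cross block vanishes, since $\dot h$ is linear in centered vectors $\dot z$ independent of all the $z$. So the limit is (10).

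In particular, $f^{(0)}$ and $\dot f$ converge in law to $\mathcal N(0,\Sigma)$ and $\mathcal N(0,K)$. Given $\theta^{(0)}$, we have $\dot f\sim\mathcal N(0,K_m)$. Hence $\mathbb Ee^{-a^\top K_ma/2}\to e^{-a^\top Ka/2}$ for every $a$. Using this for both $a$ and $\sqrt2a$ shows that the variance of $e^{-a^\top K_ma/2}$ tends to zero. Thus $K_m\to K$ in probability.

**Part (b).** Let $\Lambda$ denote varying powers of $\log m$. All bounds below hold with probability tending to one, uniformly on the ball.

Initially $\|W\|\le3\sqrt m$, and all entries of $B$ and of the states are at most $\Lambda$. The first two derivatives of BN grow polynomially. By induction through the layers, each state therefore moves by at most $\Lambda$ in Frobenius norm. So at most $\Lambda m^{1/2}$ pre-activations move by more than $m^{-1/4}$. By (11), applied conditionally on the earlier layers, at most $\Lambda m^{11/12}$ start within $m^{-1/4}$ of zero. Hence at most $\Lambda m^{11/12}$ activations flip.

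For a state $H$, let $\Xi=\sqrt m\,\partial f_i/\partial H$. Initially, $\Xi$ is the image of $B$ under a linear map of norm at most $\Lambda$ that is independent of $B$. Its entries are thus at most $\Lambda$. Under the perturbation, the result of a backward step $\Xi\mapsto\mathcal M\Xi$ changes by at most
$$\Lambda\|\Xi'-\Xi\|_F+\|(\mathcal M'-\mathcal M)\Xi\|_F.$$
The last term is at most $\Lambda$ at a weight or BN layer, and at most $\Lambda m^{11/24}$ at a ReLU. So each $\Xi$ moves by at most $\Lambda m^{11/24}$. The weight gradients have the forms $\Xi H^\top/m$, $\Xi X/\sqrt m$ and a column of $\beta H_L\Pi^\top/\sqrt m$. Each moves by at most $\Lambda m^{-1/24}$. ∎

Along a segment in weight space, $f$ is Lipschitz and the chain rule holds almost everywhere. Part (b) therefore linearizes $f$ on bounded balls. Part (a) with $\boldsymbol\eta=I$ bounds $\mathcal J$. By induction on the steps, every gradient method satisfies
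$$f-f^{(0)}=K_{\cdot,\rm tr}\,\mathbf a+o_{\mathbb P}(1)\tag{12}$$
for some random $\mathbf a\in\mathbb R^n$. In the same way, gradient descent follows the linear iteration with kernel $K$, up to $o_{\mathbb P}(1)$, for any fixed number of steps.

## D The Large-Batch Limit and the Proof of (7)

In Appendices D and E, constants may depend on everything except $p$ and $m$. Write $[v,c]=cG+(v-c)I$. For matrices, $M\simeq M'$ means $\|M-M'\|_*=o(n)$. For random vectors, $Z\approx Z'$ means $\mathbb E\|Z-Z'\|^2=o(n)$.

If $Z\approx Z'$ and $\mathbb E\|Z'\|^2=O(n)$, then $\mathbb EZZ^\top\simeq\mathbb EZ'Z'^\top$ by Cauchy–Schwarz. Conversely, by Lemma 2(a), centered Gaussians with covariances $M\simeq M'$ can be coupled so that $Z\approx Z'$.

**Lemma 6.** Let $z_a\sim\mathcal N(0,[v_a,c_a])$ be finitely many independent vectors, with $0\le c_a\le v_a$ and $v_a>0$. Let $Z_i=\Psi((z_{a,i})_a)$ for a fixed square-integrable $\Psi$, and put $\psi_a=\mathbb E[z_{a,i}Z_i]/v_a$. Then
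$$\|\operatorname{Cov}Z\|=O(1),\qquad \operatorname{Cov}Z\simeq\Big[\operatorname{Var}Z_1,\ \sum_ac_a\psi_a^2\Big].$$

*Proof.* The diagonals agree. Off the diagonal, the Hermite expansion of $\Psi$ shows that the error is at most $G_{ij}^2\operatorname{Var}Z_1$. So the error matrix has absolute row sums $O(\|G\|^2)$. Its squared Frobenius norm is $O(p^{-1/2}\|G\|_F^2)=o(n)$, so its trace norm is $o(n)$. ∎

We couple the limit neuron to an *ideal neuron*, marked by primes, whose states have the form in Lemma 6. Gaussians of variance zero are omitted. We show inductively that corresponding states and derivatives are related by $\approx$.

**Weight layers.** Suppose that $\operatorname{Cov}h'\simeq[v,c]$ and $\operatorname{Cov}\dot h'\simeq[\dot v,\dot c]$. The map $\Pi$ is bounded, and ideal batch means have variance $O(1/n)$. Therefore $\Pi h\approx h'-\mathbb Eh'$, and likewise for $\dot h$. By (10), we can couple $\Pi z\approx z'$ and $\Pi\dot z\approx\dot z'$. Here $z'$ and $\dot z'$ are fresh independent Gaussians with covariances $[v,c]$ and $[\eta v+\dot v,\eta c+\dot c]$. At the input, take $v=c=1$ and $\dot v=\dot c=0$.

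**BN layers.** The derivative of BN in direction $\dot z$ is
$$\frac{\Pi\dot z}{(\hat v+\epsilon_0)^{1/2}}-\frac{q\,\Pi z}{(\hat v+\epsilon_0)^{3/2}},\qquad q=\frac1n\langle(\Pi z)_{\rm tr},(\Pi\dot z)_{\rm tr}\rangle .$$
By the coupling and Lemma 6, $\hat v\to v$ and $q\to0$ in probability. The vectors $\Pi z$ and $\Pi\dot z$ are Gaussian, so all moments of $\|\Pi z\|/\sqrt n$ and $\|\Pi\dot z\|/\sqrt n$ are bounded. Hence the BN output is $\approx z'/\sqrt{v+\epsilon_0}$, and its derivative is $\approx\dot z'/\sqrt{v+\epsilon_0}$.

**Addition and ReLU.** Addition and $\phi$ preserve $\approx$. For the derivative of $\phi$, let $g\approx g'$ be the pre-activations. The gates at coordinate $i$ differ with probability at most $\mathbb P(|g_i'|\le x)+\mathbb E(g_i-g_i')^2/x^2$, for any $x>0$. The law of $(g'_i,\dot g'_i)$ does not depend on $i$ or $p$, has all moments, and gives no mass to $g_i'=0$. So the expected fraction of differing gates tends to zero. Cauchy–Schwarz then gives $\phi'(g)\dot g\approx\phi'(g')\dot g'$. This completes the coupling.

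**The coefficients.** Write the covariances of an ideal BN output and its derivative as $\nu[1,\rho]$ and $\nu[U,V]$. The steps above give $\nu=\mathsf n(v)$ and
$$(\rho,U,V)=\big(c/v,\ \eta+\dot v/v,\ (\eta c+\dot c)/v\big).$$
By Lemma 6, a ReLU inside a branch produces $(v,c,\dot v,\dot c)=\nu\,(1/(2\vartheta),\,\rho/4,\,U/2,\,V/4)$. Each further layer of the branch therefore acts by
$$(\rho,U,V)\mapsto\big(\tfrac\vartheta2\rho,\ \eta+\vartheta U,\ \tfrac\vartheta2(\eta\rho+V)\big).\tag{13}$$

Let $(v_l,c_l,\dot v_l,\dot c_l)$ be the coefficients of the output of block $l$. The scaled branch $l$ has variance $\Delta_l$ and parameters
$$\rho_l=g_2\frac{c_{l-1}}{v_{l-1}},\qquad U_l=\eta_le_l+g_1\frac{\dot v_{l-1}}{v_{l-1}},\qquad V_l=\eta_lr\rho_l+g_2\frac{\dot c_{l-1}}{v_{l-1}}.$$
At the input, $(\rho_0,U_0,V_0)=(1,\eta_0,\eta_0)$.

Each coordinate of the ideal block output is a copy of $Y_l$. Its derivative is the sum over $a$ of $I_{a,l}$ times the derivative of increment $a$. These derivatives are independent centered Gaussians, independent of the indicators. Lemma 6 and (9) give
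$$c_l=\sum_{a\le l}\Delta_a\rho_aP_{a,l}^2,\qquad \dot v_l=\sum_{a\le l}\Delta_aU_aP_{a,l},\qquad \dot c_l=\sum_{a\le l}\Delta_aV_aP_{a,l}^2 .$$

These are the linear equations (3), with a source at each block. Hence $c_l=\Delta_0R^{(2)}_{0,l}$, and $\dot v_L$ and $\dot c_L$ are the two sums in (6). At the output layer,
$$\Sigma\simeq\beta^2[v_L,c_L],\qquad K\simeq\beta^2[u,w]=\beta^2w(G+\lambda I).\tag{14}$$
Together with Lemma 5, this proves (7). Finally, $\dot v_L\ge\dot c_L$ by Bessel's inequality, and $v_L>c_L$ because $Y_L$ is not affine in the Gaussians. So $\lambda>0$. ∎

## E Proofs of Theorems 3 and 4

By Lemma 5, we may first let $m\to\infty$. Given the data, $f^{(0)}$ is then $\mathcal N(0,\Sigma)$. By (14), it can be coupled in the sense of $\approx$ to a Gaussian vector with bounded covariance and coordinate variance $\omega^2$. So on each half of the data, in probability,
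$$|y|_n\to1,\qquad |f^{(0)}|_n\to\omega,\qquad \langle y,f^{(0)}\rangle/n\to0.\tag{15}$$
Put $K'=\beta^2w(G+\lambda I)$.

**Proof of Theorem 3.** Let $k=\lceil\mu n^2\rceil$ and $q(x)=(1-(1-x/n^2)^k)/x$. The linear iteration gives
$$f-f^{(0)}=\mathcal S(y-f^{(0)})_{\rm tr},\qquad \mathcal S=K_{\cdot,\rm tr}\,q(K_{\rm tr,tr}).$$
Let $\Phi=K^{1/2}$, and let $\Phi_{\rm tr}$ consist of its training rows. Put $M=\Phi_{\rm tr}^\top q(\Phi_{\rm tr}\Phi_{\rm tr}^\top)$ and $E=M\Phi_{\rm tr}$, so that $\mathcal S=\Phi M$. Primes denote the same objects for $K'$. We have $\|\Phi'\|=O(1)$, and $\|\Phi-\Phi'\|_F^2=o(n)$ by Lemma 2(a).

On $[-n,n]$, the function $\psi(x)=x^2q(x^2)$ satisfies $0\le\psi\le\min(1,Cx^2)$ and $|\psi'|\le C|x|e^{-x^2/C}$. So $\psi(x)$ and $\psi(x)/x$ are bounded and Lipschitz, uniformly in $n$. Applied to
$$\begin{pmatrix}0&\Phi_{\rm tr}\\ \Phi_{\rm tr}^\top&0\end{pmatrix},$$
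whose norm is $O(\sqrt n)$, they give matrices with $E$ and $M$ as blocks. Thus $M,E,M',E'$ have bounded norms. By Lemma 2(b), $\|M-M'\|_F^2+\|E-E'\|_F^2=o(n)$.

It follows that $\|\mathcal S-\mathcal S'\|_F^2=o(n)$, so $\|(\mathcal S-\mathcal S')y_{\rm tr}\|^2=o_{\mathbb P}(n)$ by Lemma 3. For the initial output, $K\succeq\eta_{L+1}\Sigma$ gives
$$\eta_{L+1}\mathbb E\|(\mathcal S-\mathcal S')f^{(0)}_{\rm tr}\|^2\le\|(\mathcal S-\mathcal S')\Phi_{\rm tr}\|_F^2=\|\Phi E-\Phi'E'+\mathcal S'(\Phi'_{\rm tr}-\Phi_{\rm tr})\|_F^2=o(n).$$

Finally, $K'\succeq\beta^2w\lambda I$. So $\mathcal S'$ is within $Ce^{-\mu\beta^2w\lambda}$ of $K'_{\cdot,\rm tr}(K'_{\rm tr,tr})^{-1}$ in spectral norm, with this $C$ independent of $\mu$. The training rows of the latter matrix form the identity. Its test rows form the matrix in the theorem. Take $\mu$ large and use (15). ∎

**Proof of Theorem 4.** Split the spectrum of $K-K'$ at absolute value $(\|K-K'\|_*/n)^{1/2}$. This gives $K=K''+E$, where $\|K''-K'\|=o(1)$ and $\operatorname{rank}E=o(n)$. Both matrices are functions of $G$. By Lemma 1,
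$$\mathcal T:=K''_{\rm te,tr}(K''_{\rm tr,tr})^{-1}\quad\text{satisfies}\quad\|\mathcal T\|\le\delta/2+o(1).$$

The matrix $K_{\rm te,tr}-\mathcal TK_{\rm tr,tr}=E_{\rm te,tr}-\mathcal TE_{\rm tr,tr}$ has rank $o(n)$. Let $Q$ be the orthogonal projection onto the orthogonal complement of its range. Whatever the vector $\mathbf a$ in (12),
$$Q(f-f^{(0)})_{\rm te}=Q\mathcal T(f-f^{(0)})_{\rm tr}+o_{\mathbb P}(1).$$
If the training error has not increased, (15) gives $|(f-f^{(0)})_{\rm tr}|_n\le2\sqrt{1+\omega^2}+o_{\mathbb P}(1)$. Hence
$$|Qf_{\rm te}-Qf^{(0)}_{\rm te}|_n\le\delta\sqrt{1+\omega^2}+o_{\mathbb P}(1).$$

The projection $I-Q$ is a function of $G$ and has rank $o(n)$. By Lemma 3 and the Gaussian coupling, (15) also holds for $Qy_{\rm te}$ and $Qf^{(0)}_{\rm te}$. Applying $Q$ cannot increase an error, so the triangle inequality gives the first bound.

For the second bound, we may assume $\varrho:=\delta\sqrt{1+\omega^2}<\omega$, since otherwise it is trivial. A vector within distance $\varrho$ of a vector of length $\omega$ makes an angle at most $\arcsin(\varrho/\omega)$ with it. So the cosine between $Qf_{\rm te}$ and $Qy_{\rm te}$ is at most $\varrho/\omega+o_{\mathbb P}(1)$ in absolute value. Minimizing over $s$ gives the claim. ∎

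## F Proof of Theorem 5

Lemma 5 applies with a simpler substitute for (11). Given the earlier layers, the numerator of each BN coordinate is Gaussian with variance bounded below. Its denominator is at most $\Lambda$ with probability tending to one. So at most $\Lambda m^{3/4}$ pre-activations start within $m^{-1/4}$ of zero, and the limiting pre-activations have no atom at zero.

In Appendix D, the centered block outputs and their derivatives are now sums of independent Gaussians. Each branch applies (13) $r$ times to $(c_{l-1},\dot v_{l-1},\dot c_{l-1})/v_{l-1}$. We obtain the same equations, with
$$P_{a,l}=1,\quad v_l=t_l,\quad \Delta_0=1,\quad \Delta_l\asymp\tau^2,\quad g_1=\vartheta^r,\quad g_2=(\vartheta/2)^r .$$
Since $\sum_a(\Delta_a/t_{a-1})^2\le C$, their solution is
$$R^{(j)}_{b,l}=\prod_{b<a\le l}(1+g_j\Delta_a/t_{a-1})\asymp(t_l/t_b)^{g_j}.$$

The output layer applies (13) once more. With $v_{\rm out}=\mathsf n(t_L)/(2\vartheta)$, we get $\omega^2=\beta^2v_{\rm out}$ and
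$$u=\frac{v_{\rm out}}{t_L}(\eta_{L+1}t_L+\vartheta\dot v_L),\qquad w=\frac{\vartheta v_{\rm out}}{2t_L}(\eta_{L+1}c_L+\dot c_L),\qquad\lambda=\frac uw-1>0.$$
The remaining proofs are unchanged.

To compare the exponents, return to the original $g_1,g_2$. The Gamma ratio in (5) is a moment of the arcsine law on $[0,1]$, so it decreases in $s$. Since $\gamma>3/2$,
$$\gamma>\frac{1-4/(3\pi)}{1-2/\pi}\,\vartheta^{r-1}>1.58\,\vartheta^{r-1}>\vartheta^r .$$
Next, $sJ_2(s)=\int_0^1F(x^{1/s})^2dx$ increases for $s>0$, and $J_2$ is convex. At $s=(\vartheta/2)^r<3/4$,
$$sJ_2(s)\le\tfrac38\big(J_2(\tfrac12)+J_2(1)\big)<0.26<\tfrac\vartheta2(1-2/\pi).$$
Thus $g_2J_2(s)<1-2/\pi$, which means $\sigma<s$. ∎

## G Proof of Theorem 6

Lemma 5 applies without $\Pi$, since each pre-activation is conditionally Gaussian with positive limiting variance. Fix two inputs. In the limit neuron, their coordinates $Y_l$ and $Y_l'$ are walks (2), with jointly Gaussian increments $z_a$ and $z_a'$. Here $\Delta_0=1$ and $\Delta_a=\tau^2q_{a-1}$, where $q_l=\mathbb EY_l^2$. All constants below are absolute. By Lemma 4,
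$$1+\tau^2/2\le t_l/t_{l-1}\le2,\qquad t_L\ge e^{\tau^2L/3}.$$

**A contraction.** Let $\pi_{a,l}=\Delta_aP_{a,l}/q_l\le2\Delta_a/t_l$. If $t_l\ge2$, choose $j$ with $t_l/4\le t_j\le t_l/2$. By (9) and the reflection formula,
$$q_l-\sum_a\Delta_aP_{a,l}=\mathbb E[Y_l(Y_l-S_l)]\ge\mathbb E\phi(S_l-S_j)\,\mathbb E\phi(-S_j)=\frac{\sqrt{t_j(t_l-t_j)}}{2\pi}\ge\frac{t_l}{15}.$$
Hence there is $\delta_0\in(0,1)$ such that, for $0\le\delta\le\delta_0$ and $t_l\ge2$,
$$\sum_{a\ge1}\pi_{a,l}(t_l/t_{a-1})^\delta\le\frac{14}{15}+2\int_0^1\big((2/x)^\delta-1\big)dx\le\frac{29}{30}.$$
Use Gronwall's inequality while $t_l<2$, and induction afterwards. For nonnegative sequences this gives
$$\zeta_l\le Ct_l^{-\delta}+\sum_{a=1}^l\pi_{a,l}\zeta_{a-1}\ \text{ for all }l\quad\Longrightarrow\quad\zeta_l\le C't_l^{-\delta}.\tag{16}$$

**Sizes and distances.** We have $\dot Y_l=\sum_aI_{a,l}\dot z_a$. Put $\dot q_l=\mathbb E\dot Y_l^2$. By (10), $\mathbb E\dot z_0^2=1$ and $\mathbb E\dot z_a^2=\Delta_a(1+\dot q_{a-1}/q_{a-1})$ for $a\ge1$. Applying (16) to $\dot q_l/q_l$ with $\delta=0$ gives $\mathbb E\dot z_a^2\le C\Delta_a$.

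Let $d_l=\mathbb E(Y_l-Y_l')^2$, and let $\varrho_a$ be the correlation of $z_a$ and $z_a'$. Expand $Y_l$ in Hermite polynomials and use $1-\prod_a\varrho_a^{k_a}\le\sum_ak_a(1-\varrho_a)$. This gives
$$d_l\le2\sum_a(1-\varrho_a)\,\mathbb E(\partial_{\xi_a}Y_l)^2=\sum_aP_{a,l}\,\mathbb E(z_a-z_a')^2 .$$
The last expectation is at most 4 for $a=0$, and equals $\Delta_ad_{a-1}/q_{a-1}$ otherwise. By (16), $d_l/q_l\le Ct_l^{-\delta_0}$.

**Gates.** Doob's inequality now gives $\mathbb E(D_{a,l}-D'_{a,l})^2\le16\,\mathbb E(S_l-S_l')^2\le Ct_l^{1-\delta_0}$. With $x=t_l^{-\delta_0/3}$,
$$\mathbb P(I_{a,l}\ne I'_{a,l})\le\mathbb P(|D_{a,l}|\le x\sqrt{t_l})+Cx.$$
We bound the probability on the right in two cases.

- If $\tau\le\sqrt x$, then $\Delta_0,\dots,\Delta_l\le xt_l$. After rescaling, Lemma 4 gives the bound $Cx^{1/4}$.
- If $\tau>\sqrt x$, use that $D_{a,l}$ is $z_a$ plus an independent variable. This gives the bound $x\sqrt{t_l/\Delta_a}$. Moreover, $\Delta_a\ge\tau^2t_a/4$ implies $\sum_{a\le l}\sqrt{\Delta_a}\le4\sqrt{t_l}/\tau$.

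In both cases, $\sum_a\Delta_a\mathbb P(I_{a,l}\ne I'_{a,l})\le Ct_l^{1-\delta_0/12}$.

**The kernel.** Let $\dot d_l=\mathbb E(\dot Y_l-\dot Y_l')^2$. By independence,
$$\dot d_l\le\sum_aP_{a,l}\,\mathbb E(\dot z_a-\dot z_a')^2+C\sum_a\Delta_a\mathbb P(I_{a,l}\ne I_{a,l}').$$
Here $\mathbb E(\dot z_a-\dot z'_a)^2$ is at most 4 for $a=0$, and equals $\Delta_a(d_{a-1}+\dot d_{a-1})/q_{a-1}$ otherwise. By (16), $\dot d_l/q_l\le Ct_l^{-\delta_0/12}$. All diagonal entries of $K$ equal $\beta^2(q_L+\dot q_L)$, so
$$0\le1-\frac{K_{ij}}{K_{11}}=\frac{d_L+\dot d_L}{2(q_L+\dot q_L)}\le Ce^{-\tau^2L/C}=:\varepsilon .$$

If $\varepsilon\le1/2$, then $\|\Pi K\|\le\varepsilon nK_{11}$ and $\|K\|\ge nK_{11}/2$. Thus $\|\Pi K\|\le2\varepsilon\|K\|$, and this is trivial when $\varepsilon>1/2$. With steps at most $2/\|K\|$, the residual norm of the linear iteration does not increase. Each step therefore moves $\Pi f$ by at most $4\varepsilon\|f^{(0)}-y\|$. Summing over the $k$ steps proves the theorem. ∎
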